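# A short proof of the alternative theorem for improvement sets via quasi interior

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short proof of the alternative theorem of Xia, Zhang and Zhao for convex improvement sets, and deduce their scalarization theorem for weak $E$-efficient points. As in their work, the ordering cone has nonempty quasi interior, and the cone generated by the sum of the image set and the improvement set is closed and convex. The only result we quote is the separation of a point from a closed convex set, and their Assumption (Q) is not needed. An example in $l^2$ shows that the closedness of the generated cone cannot be omitted.

**Keywords** Improvement sets · Quasi interior · Alternative theorem · Weak $E$-efficiency · Linear scalarization

## 1 Introduction

Alternative theorems are a basic tool of vector optimization, because they turn weak efficiency into optimality for a scalar problem. Their classical forms require an ordering cone with interior points. This excludes the positive cone of $l^p$ for $1\le p<\infty$.

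Improvement sets allow exact and approximate solutions to be treated together. They are due to Chicco et al. [1] in finite dimensions and were studied in locally convex spaces by Gutiérrez et al. [2]. For ordering cones with interior points, Zhao et al. [3] obtained the corresponding alternative and scalarization theorems.

When the interior is empty, it can be replaced by the quasi interior of Limber and Goodrich [4] or the quasi relative interior of Borwein and Lewis [5]. Flores-Bazán et al. [6] expressed Gordan-type alternatives through the latter notion. Xia, Zhang and Zhao [7, Theorems 4.1 and 4.2] proved an alternative theorem and a scalarization theorem for improvement sets and quasi interior. Their proof passes through five lemmas and three auxiliary theorems, including the separation theorem of Cammaroto and Di Bella [8]. Later, Gutiérrez [9] obtained scalarization and multiplier theorems for free disposal sets and quasi interior, weakening the assumptions of several earlier results.

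In this paper, we prove both theorems of [7] by showing that the first alternative holds exactly when $\operatorname{cone}(F(S)+E)$ is the whole space, and the second exactly when it is not. The argument requires neither the separation of two sets nor the quasi interior of this cone. It also dispenses with Assumption (Q) of [7], namely $\operatorname{qi}E\subset E+\operatorname{qi}K$. We then answer in the negative the question in [7, Sect. 5] of whether the closedness of the cone can be removed.

Our detailed comparison is with [7]. The full texts of [6, 9] were not available to us, so we have not compared proofs with them, and we claim no priority for the removal of (Q) or for the negative answer.

## 2 Preliminaries

Throughout, $Y$ is a real separated locally convex space with topological dual $Y^*$. For $A\subset Y$ and $\mu\in Y^*$, write

$$\operatorname{cone}A=\{ta\mid t\ge0,\ a\in A\},\qquad \sigma_A(\mu)=\sup_{a\in A}\langle\mu,a\rangle,$$

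and let $A^+$ be the set of functionals in $Y^*$ that are nonnegative on $A$. The quasi interior of a convex set $A$ is

$$\operatorname{qi}A=\{a\in A\mid \operatorname{cl}(\operatorname{cone}(A-a))=Y\}.$$

As in [7, Sect. 4], we fix a closed convex cone $K\neq Y$ with $\operatorname{qi}K\ne\emptyset$. Note that $0\notin\operatorname{qi}K$, because $\operatorname{cl}(\operatorname{cone}K)=K\ne Y$.

**Definition 2.1** [1, 2] An *improvement set* with respect to $K$ is a nonempty set $E\subset Y$ such that $0\notin E$ and $E+K=E$.

We use the Hahn–Banach theorem in the following form, obtained by strictly separating $C$ from any point outside it.

**Lemma 2.1** [10, Theorem 3.4(b)] *If $C\ne Y$ is a nonempty closed convex subset of $Y$, then some $\mu\in Y^*\setminus\{0\}$ is bounded below on $C$.*

## 3 Characterizations of the two alternatives via the generated cone

This section contains the whole argument.

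**Theorem 3.1** *Let $A\subset Y$ be nonempty and let $E$ be a convex improvement set with respect to $K$. Suppose that $C=\operatorname{cone}(A+E)$ is closed and convex. Then*

(a) *$A\cap(-\operatorname{qi}E)\ne\emptyset$ if and only if $C=Y$;*

(b) *some $\mu\in K^+\setminus\{0\}$ is nonnegative on $A+E$ if and only if $C\ne Y$.*

*Proof* (a) If $a\in A$ and $-a\in\operatorname{qi}E$, then $Y=\operatorname{cl}(\operatorname{cone}(E+a))\subset C$, since $C$ is closed.

Conversely, let $C=Y$ and take $k\in\operatorname{qi}K$. As $-k$ is a nonzero element of $C$, we have $a+e=-tk$ for some $a\in A$, $e\in E$ and $t>0$. Since $e+K\subset E$,

$$-a=e+tk\in E\qquad\text{and}\qquad E+a\supset K+e+a=t(K-k).\tag{1}$$

Thus $\operatorname{cone}(E+a)$ contains the dense set $\operatorname{cone}(K-k)$, and so $-a\in\operatorname{qi}E$.

(b) A nonzero functional that is nonnegative on $A+E$ is nonnegative on $C$, which forces $C\ne Y$.

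Conversely, let $C\ne Y$. By Lemma 2.1, some $\mu\in Y^*\setminus\{0\}$ is bounded below on $C$. It is also bounded below on $K$, because $C$ contains the translate $a+e+K$ for any $a\in A$ and $e\in E$. By scaling, a linear functional that is bounded below on a cone is nonnegative on it. Hence $\mu$ is nonnegative on $K$ and on $C\supset A+E$. □

*Remark 3.1* The ingredients are classical. Part (b) is the usual duality argument for cones, which also identifies quasi interior points as the points that are not support points (see [5, 11]). Computation (1) is a direct form of the inclusion $E+\operatorname{qi}K\subset\operatorname{qi}(E+K)$ found in Grad and Pop [12, Proposition 5] and Zălinescu [11, Proposition 1]. It does the work of [7, Lemma 3.1 and Theorem 3.2].

The saving comes from not separating $C$ from $-K$. To apply [8] to these two sets, the proof in [7] must show that $\operatorname{qi}C\neq\emptyset$, compute $\operatorname{cl}(\operatorname{cone}(\operatorname{qi}C+\operatorname{qi}K))$, and show that this set is not a linear subspace. None of these steps is needed here: since $C$ contains a translate of $K$, separating it from a single point already gives a functional in $K^+$.

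*Remark 3.2* If $\operatorname{int}K\ne\emptyset$, as in [3], it suffices to assume that $\operatorname{cl}C$ is convex. Then (a) and (b) hold with $\operatorname{cl}C$ in place of $C$. Only the choice of $k$ changes: if $C$ is dense, it meets the open set $-\operatorname{int}K$, so we can take $k\in\operatorname{int}K\subset\operatorname{qi}K$ with $-k\in C$.

## 4 Applications in vector optimization

We now restate Theorem 3.1 in the notation of [7]. Let $S$ be a nonempty subset of a real linear space $X$, let $F:S\rightrightarrows Y$, and put $F(S)=\bigcup_{x\in S}F(x)$. The following result is [7, Theorem 4.1] without Assumption (Q).

**Theorem 4.1** *Suppose that $E$ is a convex improvement set with respect to $K$ and that $\operatorname{cone}(F(S)+E)$ is closed and convex. Then exactly one of the following holds:*

(i) *$F(x)\cap(-\operatorname{qi}E)\ne\emptyset$ for some $x\in S$;*

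(ii) *there is $\mu\in K^+\setminus\{0\}$ such that $\langle\mu,y\rangle\ge\sigma_{-E}(\mu)$ for all $y\in F(S)$.*

*Proof* The inequality in (ii) says that $\mu$ is nonnegative on $F(S)+E$. By Theorem 3.1 with $A=F(S)$, statement (i) is equivalent to $\operatorname{cone}(F(S)+E)=Y$, and (ii) is equivalent to its negation. (If $F(S)$ is empty, then (i) fails, and (ii) follows from Lemma 2.1 applied to the cone $K$.) □

For $\mu\in Y^*\setminus\{0\}$, consider the problems

$$\text{(VP)}\quad\min_{x\in S}F(x),\qquad\qquad(\mathrm{VP})_\mu\quad\min_{x\in S}\langle\mu,F(x)\rangle.$$

**Definition 4.1** [3, 7] Let $\bar x\in S$ and $\bar y\in F(\bar x)$. The pair $(\bar x,\bar y)$ is a *weak $E$-efficient point* of (VP) if

$$(\bar y-\operatorname{qi}E)\cap F(S)=\emptyset.$$

It is an *optimal point* of $(\mathrm{VP})_\mu$ with respect to $E$ if

$$\langle\mu,y-\bar y\rangle\ge\sigma_{-E}(\mu)\quad\text{for all }y\in F(S).$$

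The next result is [7, Theorem 4.2], again without Assumption (Q).

**Theorem 4.2** *Suppose that $E$ is a convex improvement set with respect to $K$, that $\bar x\in S$ and $\bar y\in F(\bar x)$, and that $\operatorname{cone}(F(S)-\bar y+E)$ is closed and convex. Then $(\bar x,\bar y)$ is a weak $E$-efficient point of* (VP) *exactly when it is an optimal point of $(\mathrm{VP})_\mu$ with respect to $E$ for some $\mu\in K^+\setminus\{0\}$.*

*Proof* Apply Theorem 4.1 to the map $x\mapsto F(x)-\bar y$. Weak $E$-efficiency is the negation of (i), and the existence of $\mu$ is (ii). □

The following example shows that both theorems fail without the closedness of the generated cone, even if (Q) holds, $E$ is closed and $F(S)$ is a compact segment. It is modelled on the familiar semi-infinite linear systems that have neither a Slater point nor a multiplier.

*Example 4.1* Let $Y=l^2$ and $K=l^2_+$. Then $K^+=l^2_+$, and $\operatorname{qi}K$ consists of the sequences in $l^2$ whose terms are all positive. Indeed, for such a sequence $k$, the set $\operatorname{cone}(K-k)$ contains every finitely supported sequence. If instead $k_n=0$ for some $n$, this set lies in $\{y\mid y_n\ge0\}$.

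Define $q,v\in l^2$ by

$$q_1=-1,\quad v_1=1,\qquad q_n=\frac1{n+1},\quad v_n=-\frac1n\quad(n\ge2),$$

and put $E=q+K$, $S=[0,1]$ and $F(x)=\{xv\}$. Since $q_2>0$, we have $0\notin E$, so $E$ is a closed convex improvement set. It satisfies (Q), because $\operatorname{qi}E=q+\operatorname{qi}K$. The set $F(S)+E$ is convex, and hence so is the cone it generates.

If $xv\in-\operatorname{qi}E$, then every term of $xv+q$ is negative. This requires $n/(n+1)<x<1$ for all $n\ge2$, which is impossible. Thus (i) fails, and $(0,0)$ is a weak $E$-efficient point of (VP).

Now let $\mu\in l^2_+$ be nonnegative on $F(S)+E$, a set that contains $v+q$ and $q$. From

$$0\le\langle\mu,v+q\rangle=-\sum_{n\ge2}\frac{\mu_n}{n(n+1)}$$

we get $\mu_n=0$ for $n\ge2$. Then $0\le\langle\mu,q\rangle=-\mu_1$ gives $\mu=0$. Thus (ii) also fails, and $(0,0)$ is not an optimal point of $(\mathrm{VP})_\mu$ with respect to $E$ for any $\mu\in K^+\setminus\{0\}$.

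## 5 Concluding remarks

When $\operatorname{qi}K\neq\emptyset$ and $\operatorname{cone}(F(S)+E)$ is closed and convex, the alternative theorem of [7] amounts to asking whether this cone equals $Y$. The definition of quasi interior handles one case, and point separation handles the other. Assumption (Q) plays no role in either case. Closedness of the generated cone can be omitted when $K$ has interior points (Remark 3.2), but not in general (Example 4.1).
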